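# Only Euclidean Implicit Gradient Descent Has Linearly Decreasing Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kothari and Thakurta make an online learner private by perturbing its iterates. Their framework needs *linearly decreasing sensitivity*: changing one cost function should move the $t$-th iterate by $O(1/t)$. They prove this for Implicit Gradient Descent (IGD) with the Euclidean distance, and set the other Bregman distances aside for ease of exposition. We show that the property extends to none of the non-quadratic ones.

In dimension $d\ge2$, IGD with a smooth potential has sensitivity $O(1/t)$ if and only if the potential is quadratic. The same holds for mirror descent on smooth costs. For the relative entropy we find the exact exponent of decay when the costs are sufficiently strongly convex. For the $p$-norm distance with any $p\ne2$, the sensitivity does not decay at all. Finally, under any of these non-quadratic potentials, a fixed sequence of convex costs can make IGD simulate an arbitrary smooth flow in dimension $d-1$. As a result, no private algorithm can follow the $p$-norm iterates, and privacy amplification by iteration fails for every $p\ne 2$.

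## 1 Introduction

A system that learns from its users updates a model after each interaction and then acts on that model in public. One user's record can therefore leave a trace in everything the system does afterwards. One hopes that the trace fades, so that a single click among a million has about a millionth of the influence and a little noise can hide it.

Jain, Kothari and Thakurta [JKT12] turned this hope into a method. They add Gaussian noise to the iterates of any online convex programming (OCP) algorithm with sensitivity $O(1/t)$. The outputs are differentially private, and their total distance from the original $T$ iterates is $\tilde O(\sqrt{dT})$. Their main example is IGD [KB10], which needs only strongly convex Lipschitz costs. IGD is defined for any Bregman distance, and choosing the distance to suit the data is one of its attractions. For example, $p$-norms and the relative entropy are standard choices for sparse models. The sensitivity bound of [JKT12] covers the Euclidean distance.

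In this paper, we determine how far that bound extends. Each implicit step contracts the difference between two runs in a norm given by the local Hessian of the potential. Suppose two locations have non-proportional Hessians. We carry both runs to the first location and rotate their difference at almost no loss. We then carry them to the second, where the difference is longer, and rotate it back. Repeating this cycle amplifies the trace of one record, although every cost is strongly convex and the regret stays logarithmic.

### 1.1 Related Work

The analysis of IGD in [JKT12] rests on the fact that Euclidean steps on convex costs are nonexpansive. So do the stability analysis of gradient descent by Hardt, Recht and Singer [HRS16] and privacy amplification by iteration [FMTT18]. Bassily et al. [BFGT20] showed that explicit Euclidean steps are less stable on nonsmooth costs. That effect is absent for implicit steps.

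Outside the Euclidean case, Asi et al. [AFKT21] gave examples in which a mirror descent step is not contractive. Attia and Koren [AK22] obtained stable methods for general norms through added regularization. The closest work is by Vansover-Hager et al. [VSSK26]. They show that explicit mirror descent on a single smooth convex objective can be exponentially more sensitive to its starting point than gradient descent.

We go from such a separation to a characterization. Our bounds hold for every smooth non-quadratic potential, for implicit steps, and despite strong convexity, and we give matching or nearly matching upper bounds for the standard examples. Our costs change from round to round, as OCP allows, so we do not subsume their single-objective result.

Several of our tools are classical. Switching between stable systems can cause instability [Lib03]. Rotating a vector by many small projections goes back to von Neumann, and is used in counterexamples such as [Hun04]. Lemma 1 is the two-point case of convex interpolation [THG17]. Phelps [Phe57] characterized inner product spaces by the nonexpansiveness of metric projections, which is a one-step analogue of our dichotomy. Learning dynamics in games can also simulate complex flows [AFP21]. There the losses react to the iterates, whereas ours are convex and fixed in advance.

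### 1.2 Our Contributions

Let $L$ be the Lipschitz constant and $\alpha$ the strong convexity parameter.

1. We give a general lower bound on sensitivity, and deduce that only quadratic potentials have sensitivity $O(1/t)$ (Section 3.2).
2. For the relative entropy, the sensitivity is $t^{-1+(1-1/d)L/\alpha+o(1)}$ when $L<\alpha$. It does not decay when $(1-1/d)L>\alpha$ (Section 3.3).
3. For every $p\neq2$, the sensitivity of $p$-norm IGD is $\Omega(L/\alpha)$ at all large times. In the plane it is $\tilde\Theta(2-p)\,L/\alpha$ as $p\uparrow2$ (Section 3.4).
4. Non-Euclidean IGD can simulate any smooth flow on a hyperplane (Section 3.5).
5. We derive lower bounds for output perturbation, for noise added inside the iteration, and for averaged iterates (Section 4).

## 2 Preliminaries

### 2.1 Online Convex Programming

Throughout, $d\ge2$. A *potential* is a differentiable, strictly convex function $\Phi:\mathbb R^d\to\mathbb R$. Its conjugate $R$ satisfies $\nabla R=(\nabla\Phi)^{-1}$ and defines the Bregman distance $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$.

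The cost in round $t$ is $f_t=\ell_t+\alpha R$. The loss $\ell_t:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in a fixed norm. Its gradient is $L_G$-Lipschitz in the Euclidean norm, where $L_G=\infty$ permits nondifferentiable losses. Starting from $x_1=\nabla\Phi(0)$, we consider
$$\mathsf{IGD}:\quad x_{t+1}=\arg\min_x\ D_R(x,x_t)+\frac{f_t(x)}{\alpha t},$$
$$\mathsf{MD}:\quad \nabla R(x_{t+1})=\nabla R(x_t)-\frac{\nabla f_t(x_t)}{\alpha(t+1)}.$$
Mirror descent (MD) is the Bregman analogue of GIGA, the second algorithm in [JKT12]. We consider it only when $L_G<\infty$.

Put $\Lambda=L/\alpha$ and $\kappa=L_G/\alpha$, and let $U$ be the ball of radius $\Lambda$ in the dual norm. We divide all costs by $\alpha$. A loss is then *admissible* if it is convex, its subgradients lie in $U$, and its gradient is $\kappa$-Lipschitz. With $w_t=t\nabla R(x_t)$, both algorithms become
$$w_1=0,\qquad w_{t+1}=w_t-g_t,\qquad x_t=\nabla\Phi(w_t/t).\tag{1}$$
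Here $g_t\in\partial\ell_t(x_{t+1})$ for IGD, and $g_t=\nabla\ell_t(x_t)$ for MD. By strict convexity, (1) has a unique solution. The point $\theta_t=w_t/t$ stays in the interior of $U$.

We call $\Phi$ *regular* if it is $C^2$ with positive definite Hessian on $\operatorname{int}U$. For $1<p<\infty$, the *$p$-norm potential* has $R=\frac12\|\cdot\|_p^2$ and $\Phi=\frac12\|\cdot\|_q^2$, where $1/p+1/q=1$. In this case the losses are Lipschitz in $\|\cdot\|_p$, and the iterates stay in the ball $\|x\|_p\le\Lambda$. For $p\le2$ the costs are Lipschitz and strongly convex on that ball in the ordinary Euclidean sense.

### 2.2 Differential Privacy

Two sequences of admissible losses are *neighbors* if they differ in one round. A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal A(F)\in E]\le e^\epsilon\Pr[\mathcal A(F')\in E]+\delta$$
for all neighbors $F,F'$ and all events $E$. The *sensitivity* of IGD or MD is $\mathcal S(t)=\sup\|x'_t-x_t\|$, where the supremum is over runs on neighbors.

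### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=\langle v,Hv\rangle$. Constants $c,C>0$ may change from line to line and never depend on time.

The *gap* between two runs is $\xi_t=w_t'-w_t$. We have
$$x_t'-x_t=\frac{\bar H_t\xi_t}{t},\qquad \bar H_t=\int_0^1\nabla^2\Phi\Big(\frac{w_t+s\xi_t}{t}\Big)ds.\tag{2}$$
If two IGD runs receive the same loss in round $t$, monotonicity of subgradients gives
$$\langle\xi_{t+1}-\xi_t,\bar H_{t+1}\xi_{t+1}\rangle\le0,\qquad\text{and hence}\qquad \|\xi_{t+1}\|_{\bar H_{t+1}}\le\|\xi_t\|_{\bar H_{t+1}}.\tag{3}$$

## 3 Sensitivity under Bregman Distances

We first show how to control two runs with a common sequence of losses. We then prove a general lower bound and specialize it to the relative entropy and the $p$-norms. Finally, we control a continuum of runs at once.

### 3.1 Steering Two Runs

A linear loss translates all runs equally and preserves their gaps. We call this *transport*. Suppose $w_t=ta$, and let $a'\in U$ satisfy
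$$a'\in e^{-\tau}a+(1-e^{-\tau})U\tag{4}$$
for some $\tau>0$. Then we can reach $w_{t'}=t'a'$ at time $t'=\lceil e^\tau t\rceil$. Indeed, the constant increment $(t'a'-ta)/(t'-t)$ lies between $a'$ and $(a'-e^{-\tau}a)/(1-e^{-\tau})$, so it is in $U$. Any two interior points satisfy (4) for large $\tau$. We can also hold $\theta_t=a$ by using the increment $a$.

To change the gap, we use hinge-like losses.

**Lemma 1 (Interpolation).** *Let $g,g'\in U$ satisfy $\langle g'-g,x'-x\rangle\ge\|g'-g\|^2/\kappa$. Then some admissible loss has subgradient $g$ at $x$ and $g'$ at $x'$.*

*Proof.* Let $b=g'-g$. If $b=0$, take a linear loss. Otherwise take $\ell(y)=\langle g,y\rangle+\chi(\langle b,y-x\rangle)$. Here $\chi'(s)=\min\{1,\kappa s_+/\|b\|^2\}$ if $\kappa<\infty$, and $\chi(s)=s_+$ if $\kappa=\infty$. All subgradients lie on the segment $[g,g']$. ∎

Thus we may prescribe the increments of both runs, provided the inequality of Lemma 1 holds at the new iterates for IGD, or at the old iterates for MD.

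**Lemma 2 (Turning).** *Let $H\succ0$, $u\in\operatorname{int}U$ and $0<\|v^*\|_H<\|v\|_H$. There are $\sigma,C>0$, independent of $\kappa$, with the following property for both algorithms. Suppose $\xi_t=rv$ with $r>0$, and*
$$\|\nabla^2\Phi(w/s)-H\|\le\sigma\quad\text{whenever } s\ge t\text{ and }\|w-w_t-(s-t)u\|\le Cr.$$
*Then there are common admissible losses under which the first run has increment $u$ in each round, and the gap becomes $rv^*$ by time $e^{C/\kappa}(t+C(1+r))$.*

*Proof.* Identify a plane containing $v$ and $v^*$ with $\mathbb C$, using $H$-orthonormal coordinates. Write $v^*=e^{-\beta+i\phi}v$ with $\beta>0$. Put $\zeta_j=e^{(-\beta+i\phi)j/n}v$ and $b_j=\zeta_{j+1}-\zeta_j$ for $0\le j<n$. For large $n$, every $\zeta$ on the edge $[\zeta_j,\zeta_{j+1}]$ satisfies
$$\langle b_j,H\zeta\rangle\le\langle b_j,H\zeta_{j+1}\rangle=\|\zeta_j\|_H\|\zeta_{j+1}\|_H\big(e^{-\beta/n}-\cos(\phi/n)\big)<0.$$
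Fix such an $n$. By compactness, there is $\sigma>0$ such that $\langle b_j,\bar H\zeta\rangle\le-\sigma\|b_j\|^2$ on each edge whenever $\|\bar H-H\|\le\sigma$.

We move the gap along $r$ times this polygon. In round $s$ we cover the fraction
$$h=\min\{c/r,\ \sigma\kappa/(s+1)\}$$
of the current edge, or the remaining fraction if that is smaller. This means $g=-u$ and $g'=-u-hrb_j$, and both lie in $U$ for small $c$. At both the old and the new iterates, (2) gives
$$\langle g'-g,x'-x\rangle\ge\frac{\sigma hr^2\|b_j\|^2}{s+1}\ge\frac{\|g'-g\|^2}{\kappa}.$$
So Lemma 1 supplies the loss.

On each edge, at most $r/c$ rounds use $h=c/r$, and one round finishes the edge. The other rounds have $\sum 1/(s+1)\le1/(\sigma\kappa)$. Hence an edge begun at time $s$ is finished by time $e^{1/(\sigma\kappa)}(s+r/c+1)$. Composing $n$ such bounds proves the lemma. ∎

### 3.2 Sensitivity Analysis for General Potentials

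Let $\Phi$ be regular. A *cycle* consists of points $a_0,a_1,\dots,a_m=a_0$ in $\operatorname{int}U$ and times $\tau_j>0$ such that each $(a_{j-1},a_j,\tau_j)$ satisfies (4). With $H_j=\nabla^2\Phi(a_j)$, its *duration* and *gain* are
$$\tau=\sum_{j=1}^m\tau_j,\qquad\gamma=\sum_{j=1}^m\ln\max_{v\ne0}\frac{\|v\|_{H_j}}{\|v\|_{H_{j-1}}}.$$

**Theorem 1 (Cycle Bound).** *Suppose some cycle has gain $\gamma>0$. Then there is $\lambda>0$ such that, for IGD and MD and all large $t$,*
$$\mathcal S(t)\ge c\min\{1,t^{\lambda-1}\}.$$
*For IGD with $\kappa=\infty$, every $\lambda<\gamma/\tau$ is allowed.*

*Proof.* Fix $1<\Gamma<e^\gamma$, and let $v_j$ attain the $j$-th maximum. Rescale $v_2,\dots,v_m$ in turn so that
$$\|v_{j+1}\|_{H_j}=(\Gamma e^{-\gamma})^{1/m}\|v_j\|_{H_j}.$$
This equation then also holds for $j=m$ with $v_{m+1}=\Gamma v_1$.

A *lap* starts with $\theta_t=a_0$ and gap $rv_1$. For $j=1,\dots,m$, we transport the first run to $a_j$. We then apply Lemma 2 with $u=a_j$ and $H=H_j$ to turn the gap from $rv_j$ to $rv_{j+1}$. By continuity of the Hessian, the hypothesis of the lemma holds if $r\le\rho t$ for a small enough $\rho$. The lap ends with gap $\Gamma rv_1$ by time $e^{\tau+C/\kappa}(t+C(1+r))$, where $C\ge1$ does not depend on $\rho$.

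Set
$$A=\max\{\Gamma,\ e^{\tau+C/\kappa}(1+3C\rho)\},\qquad t_k=\lceil t_0A^k\rceil,\qquad r_k=r_0\Gamma^k,$$
where $t_0\ge1/\rho$ is a large integer and $r_0\le1$ is small. Linear losses that differ only in the first round produce $\theta_{t_0}=a_0$ and $\xi_{t_0}=r_0v_1$. Both $1$ and $r_k$ are at most $\rho t_0A^k$. So a lap started at $t_k$ is valid and ends by $t_{k+1}$. Between laps we hold the first run at $a_0$.

Given $t$, stop at the last $t_k\le t$ and hold until time $t$. By (2),
$$\|x_t'-x_t\|\ge c\,r_k/t\ge c'\,t^{\ln\Gamma/\ln A-1}.$$
The ratio $\ln\Gamma/\ln A$ is positive. If $\kappa=\infty$, it approaches $\min\{1,\gamma/\tau\}$ when we take $\Gamma$ close to $e^\gamma$ and then $\rho$ small. ∎

**Theorem 2 (Dichotomy).** *Let $\Phi$ be regular. Consider IGD with $0<\kappa\le\infty$, or MD with $0<\kappa<\infty$. If $\Phi$ is quadratic on $U$, then $\mathcal S(t)=O(1/t)$. Otherwise $\mathcal S(t)=\Omega(t^{\lambda-1})$ for some $\lambda>0$.*

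*Proof.* Suppose the Hessian is a constant $H$. The changed round creates a bounded gap. For IGD, (3) shows that $\|\xi_t\|_H$ never increases afterwards. For MD, let $b=g_t'-g_t$ in a common round. Cocoercivity of $\nabla\ell_t$ gives
$$\|\xi_{t+1}\|_H^2\le\|\xi_t\|_H^2-(2t/\kappa)\|b\|^2+\|b\|_H^2.$$
So the gap stops growing once $2t\ge\kappa\|H\|$. In both cases (2) gives $\mathcal S(t)=O(1/t)$.

Next suppose all Hessians on $\operatorname{int}U$ are proportional. After a linear change of variables, $\nabla^2\Phi(\theta)=\psi(\theta)I$. Then $\partial_i\Phi$ depends locally on $\theta_i$ alone, and so does $\psi=\partial_i^2\Phi$. Applying this with $i=1$ and $i=2$ shows that $\psi$ is constant, so $\Phi$ is quadratic.

A non-quadratic $\Phi$ therefore has two points with non-proportional Hessians $H_0,H_1$. The cycle between them has gain equal to half the logarithm of the ratio of the extreme eigenvalues of $H_0^{-1}H_1$. This is positive, and Theorem 1 applies. ∎

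The assumption $d\ge2$ is necessary. In one dimension, (3) says that $|\xi_t|$ is nonincreasing for every potential.

### 3.3 Relative Entropy

Let $\Phi(\theta)=\sum_ie^{\theta_i}$, so that $D_R$ is the relative entropy on the positive orthant. Let $U=[-\Lambda,\Lambda]^d$ and $\kappa=\infty$. Here Theorem 1 gives the exact exponent.

**Theorem 3 (Entropic IGD Sensitivity).** *Let $\lambda^*=(1-1/d)\Lambda$. If $\Lambda<1$, then $\mathcal S(t)=t^{\lambda^*-1+o(1)}$. If $\lambda^*>1$, then $\mathcal S(t)=\Omega(1)$.*

*Proof.* **Lower bound.** Use a cycle with $d$ legs, each of duration $s$. In leg $j$, the point of $U$ in (4) has coordinate $j$ equal to $\Lambda$ and all others equal to $-\Lambda$. On the periodic orbit, the $j$-th coordinate of $\theta+\Lambda\mathbf 1$ rises during leg $j$ from $e^{-(d-1)s}y$ to
$$y=2\Lambda\,\frac{1-e^{-s}}{1-e^{-ds}}\in(0,2\Lambda).$$
Each leg has gain $\frac12y(1-e^{-(d-1)s})$. Hence $\gamma/\tau\to\lambda^*$ as $s\to0$, and Theorem 1 gives both lower bounds.

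**Upper bound.** Let $\Lambda<1$. The matrix $\bar H_t$ is diagonal. Put $h_{t,i}=\Lambda+\ln(\bar H_t)_{ii}\in[0,2\Lambda]$. After the changed round, (3) gives
$$\|\xi_{t+1}\|_{\bar H_{t+1}}\le\exp\Big(\tfrac12\max_i(h_{t+1,i}-h_{t,i})\Big)\|\xi_t\|_{\bar H_t}.\tag{5}$$
In round $t$, each point $\theta$ of the segment $[\theta_t,\theta_t']$ moves by $(u-\theta)/(t+1)$ for some $u\in U$. The difference $h_{t+1,i}-h_{t,i}$ lies between the extreme values of the $i$-th coordinate of this displacement. In particular it is at most $2\Lambda/(t+1)$, so (5) gives $\|\xi_t\|=O(t^\Lambda)$.

The segment therefore has length $O(t^{\Lambda-1})$. Using this in the same estimate,
$$h_{t+1}-h_t=\frac{b_t-h_t}{t+1}+O(t^{\Lambda-2})\quad\text{for some } b_t\in[0,2\Lambda]^d.$$
Let $a(y)=\big(\frac2d-\frac y{2\Lambda}\big)_+$, which lies in $[0,1]$ for $y\ge0$, and let $V(h)=\sum_j\int_0^{h_j}a$. For $b,h\in[0,2\Lambda]^d$ and every $i$,
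$$(b_i-h_i)-\sum_ja(h_j)(b_j-h_j)\le2\Lambda-\big(h_i+2\Lambda a(h_i)\big)+\sum_ja(h_j)h_j\le2\Lambda-\frac{4\Lambda}d+\frac{2\Lambda}d=2\lambda^*.$$
Since $\nabla V$ is Lipschitz,
$$\max_i(h_{t+1,i}-h_{t,i})\le V(h_{t+1})-V(h_t)+\frac{2\lambda^*}{t+1}+O(t^{\Lambda-2}).$$
The function $V$ is bounded and the error terms are summable. Thus (5) gives $\|\xi_t\|=O(t^{\lambda^*})$, and (2) finishes the proof. ∎

### 3.4 Constant Sensitivity for $p$-Norms

For the $p$-norm potential, put $\mu_i=|w_i|/\|w\|_q$ and $\psi_i=\operatorname{sgn}(w_i)\mu_i^{q-1}$. Away from the coordinate hyperplanes,
$$\nabla^2\Phi(w)=(q-1)\operatorname{diag}(\mu_i^{q-2})-(q-2)\psi\psi^{T}.\tag{6}$$
For $q>2$ this holds at all $w\neq0$. Let $a=(1,1,\dots,1)$ and $b=(1,-1,1,\dots,1)$. The Hessians $H_a,H_b$ at these points are positive multiples of $(q-1)I-\frac{q-2}daa^T$ and $(q-1)I-\frac{q-2}dbb^T$. They are positive definite, and they are not proportional unless $q=2$.

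The Hessian is invariant under scaling. We can therefore run a cycle at the scale of the gap itself, and a lap becomes much shorter.

**Theorem 4 ($p$-Norm Sensitivity).** *Let $p\ne2$. There are $c,\kappa_0,n_0>0$, depending only on $p$ and $d$, such that the following holds for IGD and MD whenever $\kappa\ge\kappa_0$. For every $n\ge n_0$ there are neighbors and a vector $y$ with $\|y\|\ge cn\Lambda$ such that*
$$x'_s-x_s=y/s\quad\text{for all }s\ge n.$$
*In particular, $\mathcal S(n)\ge cL/\alpha$.*

*Proof.* Replacing $\ell(x)$ by $\Lambda^2\ell(x/\Lambda)$ scales the iterates by $\Lambda$ and preserves $\kappa$. So assume $\Lambda=1$. As in Theorem 1, there are $v_1,v_2\neq0$ and $\Gamma>1$ with $\|v_2\|_{H_b}<\|v_1\|_{H_b}$ and $\|\Gamma v_1\|_{H_a}<\|v_2\|_{H_a}$.

Fix a large constant $M$. A lap starts with $w=Mra$ and gap $rv_1$, and has three stages:

1. Transport the first run to $Mrb$ and turn the gap to $rv_2$.
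2. Transport it to $Mra$ and turn the gap to $\Gamma rv_1$.
3. Transport it to $M\Gamma ra$.

Both turns use Lemma 2 with $u=0$. Its hypothesis holds for large $M$, by scale invariance and continuity of (6) at $a$ and $b$. Each transport takes $O(1+r)$ rounds.

Create the gap $r_0v_1$ in the first round, for a small constant $r_0$, and transport the first run to $Mr_0a$. Lap $k$ then has $r_k=r_0\Gamma^k$, and the starting times satisfy
$$t_{k+1}\le e^{C/\kappa}\big(t_k+C(1+r_k)\big).$$
Choose $\kappa_0$ with $e^{C/\kappa_0}\le\sqrt\Gamma$. Then $t_k\le C'\Gamma^k$. Take the largest $k$ with $C'\Gamma^k\le n$, and use zero losses from time $t_k$ on. By (2), the claim holds with $y=r_k\bar Hv_1$, where $\bar H$ is fixed and close to $H_a$. ∎

Next we quantify the transition at $p=2$. Let $\nu=q-2\in(0,1]$, which is within a factor of two of $2-p$.

**Theorem 5 (Sensitivity near $p=2$).** *For IGD with $d=2$ and $\kappa=\infty$, there are absolute constants such that, for all $t\ge C\nu^{-2}\ln(2/\nu)$,*
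$$c\,\nu\,\frac L\alpha\le\mathcal S(t)\le C\,\nu\ln(2/\nu)\,\frac L\alpha.$$

*Proof.* Again let $\Lambda=1$. We use three facts about (6): $\|\psi\|\le1$,
$$\operatorname{diag}(\mu_i^\nu)\preceq\nabla^2\Phi\preceq2I,\qquad\text{and}\qquad|(q-1)\mu_i^\nu-1|\le\nu+\nu\ln(1/\mu_i).$$
The lower bound on $\nabla^2\Phi$ follows from Cauchy–Schwarz and $\sum_i\mu_i^q=1$.

**Lower bound.** On the cone $\{w_1>0,\ \frac12\le w_2/w_1\le2\}$ we have $\mu_i\ge\frac13$. So every average $\bar H$ of Hessians from this cone satisfies
$$\bar H\succeq I/3,\qquad\bar H_{12}\le-\nu/81,\qquad|\bar H_{22}-\bar H_{11}|\le C\nu.$$
Identify $\mathbb R^2$ with $\mathbb C$. For $\xi=e^{i\phi}$,
$$\langle i\xi,\bar H\xi\rangle=\bar H_{12}\cos2\phi+\tfrac12(\bar H_{22}-\bar H_{11})\sin2\phi.$$
Hence there are small absolute constants $\phi_0,c_1$ such that
$$\langle(c_1\nu+i)\xi,\bar H\xi\rangle\le0\quad\text{whenever }|\arg\xi|\le\phi_0.\tag{7}$$

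A *sweep* starts with a gap of length $r\ge1$ and argument in $[-\phi_0,-\phi_0/2]$. Transport the first run to $6r(1,1)$ and keep it there. Let $h=c_2\min\{\nu,1/r\}$ for a small constant $c_2$. Repeat
$$\xi_{s+1}=\frac{\xi_s}{1-h(c_1\nu+i)}$$
until the argument reaches $\phi_0/2$.

Each round adds between $h/2$ and $2h$ to the argument. It multiplies the length by a factor between $(1-hc_1\nu)^{-1/2}$ and $(1-hc_1\nu)^{-1}$. The sweep therefore multiplies the length by a factor in $[1+c\nu,2]$, and both runs stay in the cone. The increment $\xi_{s+1}-\xi_s=h(c_1\nu+i)\xi_{s+1}$ has length at most $1$. So (7) and Lemma 1 supply the losses.

Including transport, a sweep takes $O(r+1/\nu)$ rounds. We alternate it with its mirror image in the first axis. Starting from length $1$, we reach length $r$ within $C(r/\nu+\nu^{-2}\ln2r)$ rounds. Thus some sweep ends by time $t$ with $r\ge c\nu t$. Use zero losses afterwards and apply (2).

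**Upper bound.** Up to time $t$, both runs have $\|w\|_q\le t$. Along a segment with displacement $\xi$, the average of $\ln(1/|w_i|)$ is at most $\ln(2e/|\xi_i|)$. Hence
$$\|(\bar H-I)\xi\|\le2\nu\|\xi\|+\nu\sum_{i=1}^2|\xi_i|\ln\frac{2et}{|\xi_i|}.$$
This is at most $C\nu\ln(2/\nu)\|\xi\|$ when $\|\xi\|\ge\nu t$. In a common round with $\|\xi_{s+1}\|\ge\nu t$, inequality (3) now gives
$$\|\xi_{s+1}\|-\|\xi_s\|\le\frac{\langle\xi_{s+1}-\xi_s,(I-\bar H_{s+1})\xi_{s+1}\rangle}{\|\xi_{s+1}\|}\le C\nu\ln(2/\nu).$$
Therefore $\|\xi_t\|\le C+C\nu\ln(2/\nu)\,t$, and (2) completes the proof. ∎

### 3.5 Simulating Arbitrary Flows

For a quadratic potential, every map $w_t\mapsto w_{t'}$ computed by IGD is nonexpansive in one fixed norm. We now show that other potentials impose essentially no restriction on a hyperplane. We begin with a geometric lemma.

**Lemma 3 (Projections Generate Flows).** *Let $H_a,H_b\succ0$ be non-proportional. Let $P$ be a hyperplane through the origin, and let $\pi$ be the $H_a$-orthogonal projection onto $P$. Let $\varphi$ be the time-one map of a smooth, compactly supported vector field on $P$. On every compact set, $\varphi\circ\pi$ is a uniform limit of finite compositions of nearest-point projections onto closed convex sets, each taken in $\|\cdot\|_{H_a}$ or $\|\cdot\|_{H_b}$.*

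*Proof.* Call a map *approximable* if it is such a limit on compact subsets of its domain. Compositions of projections are Lipschitz on $\mathbb R^d$, so compositions of approximable maps are approximable. Choose coordinates with $H_a=I$.

**Rotations.** Take a hyperplane with unit normal $e$, and a rotation by angle $\phi$ in a plane containing $e$. Project orthogonally onto the images of the hyperplane at angles $\phi/n,2\phi/n,\dots,\phi$. On the hyperplane, this agrees with the rotation except for a factor $\cos^n(\phi/n)\to1$ in one direction.

Rotations in planes containing $e$ generate $SO(d)$. If $S$ is a rotation and $Q$ is such a generator, then $SQ=(SQS^{-1})S$, and $SQS^{-1}$ rotates a plane containing the current normal $Se$. By induction, every rotation is approximable on every hyperplane through the origin.

We may therefore assume $P=e^\perp$, where $e$ is not an eigenvector of $H_b$. The $H_b$-projection onto $P$ is linear and sends $e$ to some $v\ne0$.

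**Small steps.** Let $\chi\ge0$ be smooth and convex on $P$. Project $s\in P$ orthogonally onto the convex set
$$\{s'+ye:\ s'\in P,\ y\ge h\chi(s')\}.$$
The image is $s'+h\chi(s')e$, where $\|s'-s\|\le h\chi(s)$ and $s'-s=-h^2\chi(s')\nabla\chi(s')$. Projecting back to $P$ in the norm $\|\cdot\|_{H_b}$ gives
$$s\mapsto s+h\chi(s)v+O(h^2),$$
uniformly on compact sets. Reflecting the convex set in $P$ reverses the sign. Conjugating by a rotation $Q$ of $P$ replaces $v$ by $Qv$, and these vectors span $P$.

**Flows.** A smooth compactly supported function is a difference of two nonnegative smooth convex functions: add and subtract $C(1+\|s\|^2)$. So the given vector field $X$ is a finite sum of terms $\pm\chi(s)Qv$. Composing the corresponding small steps gives an approximable map $s\mapsto s+hX(s)+O(h^2)$ of $P$. By convergence of Euler's method, its $n$-th iterate with $h=1/n$ tends to $\varphi$. ∎

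For use in Section 4, we allow additive perturbations $z_s$ in the update:
$$w_{s+1}=w_s+z_s-g_s,\qquad g_s\in\partial\ell_s(x_{s+1}).\tag{8}$$

**Theorem 6 (Simulation).** *Consider IGD with $\kappa=\infty$. Suppose that either (i) $\Phi$ is regular and not quadratic on $U$, or (ii) $\Phi$ is a $p$-norm potential with $p\ne2$. Let $P=\mathbb R^{d-1}\times\{0\}$. There is a linear projection $\pi$ onto $P$ with the following property.*

*Fix $\varphi$ as in Lemma 3, a compact set $D\subset\mathbb R^d$, and $\eta>0$. Then there are $C,\rho>0$ as follows. For all $t$ and $r>0$, subject to $1+r\le\rho t$ in case (i), there is one sequence of admissible losses $\ell_t,\dots,\ell_{t'-1}$ such that*
$$w_t=ry,\ \ y\in D\quad\Longrightarrow\quad\|w_{t'}-r\varphi(\pi y)\|\le\eta r.$$
*This holds for all perturbations whose partial sums from time $t$ have norm at most $\rho r$. In case (i), $t'\le Ct$. In case (ii), $t'\le t+C(1+r)$.*

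*Proof.* Take points $a,b$ with non-proportional Hessians, as in Theorem 2 or Section 3.4. By Lemma 3, fix a finite list of projections whose composition is within $\eta/2$ of $\varphi\circ\pi$ on $D$.

We describe a run by its offset $y_s=(w_s-c_s)/r$ from a deterministic center $c_s$, which begins and ends at $0$. To project in the norm of $H=H_a$, we keep $c_s=sa$ in case (i), and $c_s=Mra$ in case (ii), where $M$ is a large constant. For $H=H_b$ we use $b$ instead.

Transport moves the center between these positions and changes offsets by at most $2\rho$. It takes $O(s)$ rounds in case (i) and $O(1+r)$ rounds in case (ii). Projections are Lipschitz, so it suffices to implement one projection, on bounded offsets and to any fixed accuracy, in $O(1+r)$ rounds.

Let $K$ be the convex set of this projection, and let $u\in\operatorname{int}U$ be the increment of the center. Let $B>0$ bound the initial $H$-distance of the offsets from $K$. Put $N=\lceil C_1(1+r)\rceil$ and $h=B/N$. For $N$ rounds, use
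$$\ell_s(x)=-\langle u,x\rangle+\frac{hr^2}{s+1}\operatorname{dist}_H\big(Y_{s+1}(x),K\big),\qquad Y_s(x)=\frac srH^{-1}\big(x-\nabla\Phi(c_s/s)\big).$$
Its subgradients are $-u+hr\,n$, where $n$ is a subgradient of $\operatorname{dist}_H(\cdot,K)$ in the $H$-inner product. Since $\|n\|_H\le1$, the loss is admissible for large $C_1$. The offsets obey
$$y_{s+1}=y_s+z_s/r-hn_s,$$
where $n_s$ is taken at $Y_{s+1}(x_{s+1})$. In particular, they stay bounded.

Let $\tilde y_s$ be $y_s$ minus the terms $z/r$ accumulated in this phase. As in (2), $Y_s(x_s)=H^{-1}\bar Hy_s$, where $\bar H$ averages the Hessian between $c_s/s$ and $w_s/s$. Hence $\|Y_s(x_s)-\tilde y_s\|_H\le\omega$, where $\omega$ is as small as we wish once $\rho$ is small and $M$ is large.

Compare with the exact proximal iteration $y^0_{s+1}=y^0_s-hn^0_s$ from the same initial offset, with $n^0_s$ taken at $y^0_{s+1}$. It moves straight toward the projection onto $K$ at speed $h$ and stops there, so it arrives within $N$ rounds. For $\Delta_s=\tilde y_s-y_s^0$, monotonicity of subgradients gives
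$$\|\Delta_{s+1}\|_H^2-\|\Delta_s\|_H^2\le-2h\langle n_s-n^0_s,H\Delta_{s+1}\rangle\le4h\omega.$$
So the final offset is within $2\sqrt{B\omega}+O(\rho)$ of the projection, as required. ∎

## 4 Discussion

In this section $\Phi$ is a $p$-norm potential with $p\ne2$, the algorithm is IGD, and $\kappa=\infty$. Constants depend only on $p$ and $d$.

### 4.1 Consequences for Differentially Private Algorithms

The regret analysis of [JKT12] charges the private algorithm for its total distance from the non-private iterates. That distance is $\tilde O(\sqrt{dT})$ for $p=2$. For other $p$ it must be linear in $T$, however the noise is designed.

**Corollary 1 (Output Perturbation).** *Let $T$ be large. For every $(\epsilon,\delta)$-differentially private algorithm with outputs $\hat x_1,\dots,\hat x_T$, some admissible sequence has*
$$\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|\ge c\,e^{-\epsilon}(1-\delta)\,\frac L\alpha\,T.$$

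*Proof.* Apply Theorem 4 with $n=\lceil T/2\rceil$. For $n\le t\le T$, the balls of radius $c\Lambda/5$ around $x_t$ and $x_t'$ are disjoint. Let $\beta,\beta'$ be the probabilities that $\hat x_t$ misses its ball on the two inputs. Privacy gives $1-\beta\le e^\epsilon\beta'+\delta$, so $\beta+\beta'\ge e^{-\epsilon}(1-\delta)$. Sum over $t$ and take the worse input. ∎

One might instead add noise inside the iteration and publish only the last iterate. Take independent $z_t\sim\mathcal N(0,\sigma^2\Lambda^2I)$ in (8). For $p=2$, privacy amplification by iteration [FMTT18] shows that changing loss $i$ changes the law of $x_T$ by $O(1/(\sigma\sqrt{T-i}))$ in total variation. For other $p$ there is no such decay.

**Corollary 2 (No Amplification by Iteration).** *For every $\sigma$ there are $k\le C(1+\sigma^2)$ and two infinite neighboring sequences, differing in one of the first $k$ rounds, such that the two laws of $x_T$ have total variation distance at least $1/(2k)$ for every $T>k$.*

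*Proof.* Let $\Lambda=1$. Choose $\eta<1/2$ so that $\pi$ maps the closed balls $D_\pm$ of radius $\eta$ about $\pm e_1$ into the discs of radius $1/2$ about $\pm e_1$ in $P$. The convex hull of the first disc with $2e_1$ is disjoint from that of the second with $-2e_1$. On these hulls, let the vector field be a large multiple of $\pm2e_1-s$, and extend it smoothly. Its time-one map sends the discs to within $\eta$ of $\pm2e_1$.

Theorem 6 now gives a stage of $O(1+r)$ rounds that maps $rD_+$ into $2rD_+$ and $rD_-$ into $2rD_-$, provided the partial sums of the noise stay below $\rho r$. By Kolmogorov's inequality, a stage with $r\ge1$ fails with probability at most $C\sigma^2/r$.

Let $F_\pm$ begin with $k$ copies of the loss $\mp\langle e_1,x\rangle$, and continue with the stages for $r=k,2k,4k,\dots$. Then $w_{k+1}\in kD_\pm$ except with probability $C\sigma^2/k$. The total failure probability is $O(\sigma^2/k)$, which is at most $1/4$ for a suitable $k\le C(1+\sigma^2)$. So at the end of every stage, the laws under $F_+$ and $F_-$ are at distance at least $1/2$.

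Pass from $F_+$ to $F_-$ one loss at a time. After round $k$, all these sequences apply the same Markov kernels, and $x_T$ determines $w_T$. So the distance for each of the $k$ neighboring pairs is nonincreasing in $T$. The $k$ limits sum to at least $1/2$, and one of them is at least $1/(2k)$. ∎

These are statements about the iterates of IGD, and they do not bound the regret of other private learners. Follow the Leader has sensitivity $O(1/t)$ on any strongly convex Lipschitz costs. Methods that privatize the gradients directly [TS13] need no sensitivity bound.

### 4.2 Application to Offline Learning

The offline algorithm of [JKT12] perturbs the average of the IGD iterates, which has sensitivity $O(\Lambda\ln T/T)$ for $p=2$. For $p\ne2$, averaging does not help. Apply Theorem 4 with $n=\lfloor T/A\rfloor$. The differences before time $n$ have total norm at most $Cn\Lambda$. The later differences are parallel, and their sum has norm at least $cn\Lambda\ln A$. For a large constant $A$, the average therefore has sensitivity $\Omega(L/\alpha)$.

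The same construction covers unregularized losses with a constant step size $\eta$. In that case $w_t=\nabla R(x_t)/\eta$ obeys (1) with $x_t=\eta\nabla\Phi(w_t)$. Replacing $\ell_t(x)$ by $\lambda\ell_t(x/\lambda)$, where $\lambda=\eta(t+1)$, reproduces our runs. One pass over the data thus has sensitivity $\Theta(\eta LT)$, the trivial bound, compared with $2\eta L$ for $p=2$.

## 5 Conclusions

We showed that the sensitivity bound behind private IGD characterizes quadratic potentials among regular ones. Every other regular potential loses a power of $t$, and every other $p$-norm loses all decay. The cause is that projections in two different Euclidean norms generate arbitrary flows on a hyperplane.

Two questions remain open. First, the cycle bound gives the exact exponent for the relative entropy when $L<\alpha$, and we do not know whether it does so for every regular potential. Second, our constructions choose the order of the losses. It would be interesting to know how much stability returns when the same losses arrive in random order.
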